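# Hilberg's Law for Composition Trees with Random Splitting Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Random composition trees describe the recursive division of a text into at most $k$ chunks. They have linear entropy growth and typicality. For linguistically relevant $k$, however, their subextensive entropy is logarithmic, whereas Hilberg's law calls for a power of the text length. We show that this failure is special to exactly uniform splitting. We give the possible splits i.i.d. positive weights, unknown to the observer. This leaves the expected number of chunks of every size at every depth unchanged. First, for every non-constant weight distribution with finite mean, the subextensive entropy is asymptotic to $Cn^{k/(k+1)}$, with an explicit $C>0$. This holds both for a tree of size $n$ and for $n$ units of an associated stationary source. Second, for every non-constant weight distribution, the subextensive entropy of this source lies between the orders $n^{1/2}$ and $n^{k/(k+1)}$. We find its exact order for Pareto-type weights of index below one. Third, if the weights are slowly renewed along the text, the source is ergodic and obeys the same laws. Recursive chunking thus yields linear entropy growth, typicality and Hilberg's law in a single model.

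## 1 Introduction: Composition Trees with Random Weights

In the random composition tree model [1, 2], a chunk of $m$ text units is divided into $k$ possibly empty parts. The division is drawn uniformly from the $Z_m=\binom{m+k-1}{k-1}$ weak compositions of $m$. The procedure is repeated on every part that has at least two units and is smaller than its parent. With $k$ between 2 and 6, the model matches the level-by-level chunk sizes of several kinds of text [2].

Sivan, Zhong, Can, Katkov and Tsodyks [3] established linear entropy growth and typicality for these trees. They also found a disagreement with language. Hilberg's law [4, 5] asserts that $n$ units of text have entropy about $hn+Cn^\beta$, with $C>0$ and $0<\beta<1$. For the trees, the correction to $hn$ is $-\log n$ when $k\le13$.

Chunk-size statistics do not, however, require every split to be equally likely. A source may prefer some ways of dividing a chunk and use those preferences repeatedly. We model this with i.i.d. random weights on the splits, and obtain three main results.

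First, any non-constant weights with finite mean, however close to constant, produce Hilberg's law with

$$\beta=\frac{k}{k+1}.$$

Second, without any moment assumption, non-constant weights give the stationary source a subextensive entropy between the orders $n^{1/2}$ and $n^\beta$. Pareto-type weights interpolate between the two exponents. Third, slow renewal of the weights gives typicality without changing these laws.

The value of $\beta$ has a simple origin. A text contains about $n/m^2$ chunks of size $m$, and they choose among about $m^{k-1}$ compositions. The weights are therefore noticeable up to $m\approx n^{1/(k+1)}$, and there are about $m^k$ weights up to that size.

**Earlier work.** The idea that learning infinitely many parameters produces a power-law subextensive entropy appears in [6]. Dębowski's Santa Fe processes [7, 5] and power-law envelope classes [9, 10] realize it, but they take a power-law frequency distribution as input. Here the exponent is derived from the branching factor. Hierarchical models are also known to give power-law correlations between two symbols [11, 12], which is a different property from Hilberg's law.

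We borrow random production weights from DeGiuli [13], slow renewal from Dębowski [8], and Poisson sampling from universal coding [10]. Size-dependent splitting rules are known as leaf-centric sources [14]. Our stationary limit is a version of Aldous's fringe limit [15].

## 2 Splitting Rules and the Stationary Source

Fix $k\ge2$ and put $\mu=\sum_{j=2}^k1/j$. Logarithms are natural. The positive constants $c,C$ may depend on $k$ and on the weight distribution, and $\asymp$ denotes equality up to such constants.

A chunk is *active* if it draws a composition. Thus an active chunk has size at least two, and is either the root or smaller than its parent. A *rule* is a sequence $(q_m)_{m\ge2}$, where $q_m$ is a distribution on the compositions of $m$. Given the rule, active chunks split independently.

A random rule is *unbiased* if the $q_m$ are independent and $\mathbb E\,q_m(\mathbf c)=1/Z_m$ for every composition $\mathbf c$. There are two main examples.

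- A *weighted rule* has $q_m(\mathbf c)=W_{m,\mathbf c}/\sum_{\mathbf c'}W_{m,\mathbf c'}$, where the weights are independent copies of a random variable $W\in(0,\infty)$. Constant $W$ gives the original model.
- In the *frozen rule*, $q_m$ is a point mass at a uniformly chosen composition.

An *$M$-block* is a nonempty chunk of size at most $M$ that is the root or has a parent of size greater than $M$. We consider two variants of the model.

- In the *shared* variant, one draw of the rule serves the whole tree.
- In the *renewed* variant, each $2^m$-block draws its own independent copy of $q_m$, for every $m$.

We write $T_n$ for the tree with root size $n$. All entropies refer to its law averaged over the rule, which is the law seen by an observer who does not know the weights.

The active ancestors of a chunk have distinct sizes, so the splits along any path use independent $q_m$. Hence, **for every unbiased rule and in both variants, the expected number of chunks of each size at each depth is exactly that of the original model.**

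Let $N_m$ count the active chunks of size $m$, and let $A(n,m)=\mathbb EN_m(T_n)$. Appendices A and B provide an exponent $\gamma\in(1/2,\beta)$ and growth rates $a_m>0$ such that, for $2\le m<n$,

$$|A(n,m)-a_mn|\le C\frac{n^\gamma}{m^{1+\gamma}},\qquad a_m=\frac1{\mu m^2}+O(m^{-3}),\qquad A(n,m)\le \frac{Cn}{m^2}.\tag{1}$$

Hilberg's law concerns stationary processes, so we also read the tree as a sequence. Label each unit with the list of compositions drawn by the active chunks that begin at it. In $T_L$, take the labels on a uniformly placed interval $\Lambda$ of $n$ units, called the *excerpt*. As $L\to\infty$, their law converges to that of $X_1^n=(X_1,\dots,X_n)$, where $X$ is a stationary process on a countable alphabet (Appendix D).

We write $h$ for the entropy rate of $X$, and

$$H_{\rm sub}(n)=H(X_1^n)-hn.$$

The number $N_m(\Lambda)$ of active size-$m$ chunks contained in the excerpt is a function of $X_1^n$. In the limit, its mean is $a_m(n-m+1)_+$.

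## 3 Entropy Decomposition

Let $s_m=\mathbb EH(q_m)$ be the mean splitting entropy. For conditionally independent samples $\xi_1,\xi_2,\dots$ from $q_m$, define

$$J_m(r)=I(q_m;\xi_1^r)=H(\xi_1^r)-rs_m,$$

and interpolate linearly between integers. The increments $H(\xi_{r+1}\mid\xi_1^r)-s_m$ are nonnegative and nonincreasing. Thus $J_m$ is nondecreasing and concave with $J_m(0)=0$, which gives

$$\min(1,u/v)\,J_m(v)\le J_m(u)\le\max(1,u/v)\,J_m(v).\tag{2}$$

The vector of sample counts is a sufficient statistic. A nonnegative integer variable of mean $\lambda$ has entropy at most $g(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$. Therefore

$$J_m(r)\le\min\{\,r\log Z_m,\ Z_m\log(r+1),\ Z_m\,g(r/Z_m)\,\}.\tag{3}$$

The subextensive entropy is governed by a sum that no longer involves the tree:

$$\Phi(n)=\sum_{m\ge2}J_m(n/m^2).$$

**Theorem 1.** *For every unbiased rule, in either variant, $h$ is finite, $\Phi(n)\le Cn^\beta$, and for $n\ge2$*

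$$c\,\Phi(n)-C\log^{k+1}n\le H_{\rm sub}(n)\le C\,\Phi(n)+C\log^{k+1}n.$$

*In the shared variant, $h=\sum_ma_ms_m$, and $\log^{k+1}n$ may be replaced by $\log^2n$.*

For the original model $\Phi=0$, so $0\le H_{\rm sub}(n)\le C\log^2n$. Passing to the stationary source removes the negative sign found in [3], but does not by itself give Hilberg's law.

*Proof.* We begin with a whole tree in the shared variant, and reveal its splits in order of decreasing size. The splits of sizes above $m$ determine $N_m$ and are independent of $q_m$. The chain rule gives the exact identity

$$H(T_n)=\sum_mA(n,m)s_m+\sum_m\mathbb EJ_m(N_m(T_n)).$$

The first sum solves the recursion of Lemma 6 with $t_n=s_n=O(\log n)$. By (1) and dominated convergence, its slope is $\sum_ma_ms_m$. Hence

$$H(T_n)=n\sum_ma_ms_m+R_T(n)+O(n^\gamma),\qquad R_T(n)=\sum_m\mathbb EJ_m(N_m(T_n)).\tag{4}$$

Appendix D.3 proves the corresponding formula for excerpts, in both variants:

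$$H(X_1^n)=hn+R(n)+O(\log^{k+1}n),\qquad R(n)=\sum_m\mathbb EJ_m(N_m(\Lambda)).\tag{5}$$

In the shared variant, the error there is $O(\log^2n)$ and $h=\sum_ma_ms_m$.

For the upper bound, Jensen's inequality with (1) and (2) gives $R(n)\le C\Phi(n)$. Likewise $R_T(n)\le C\Phi(n)+\log Z_n$. Put $\nu=n^{1/(k+1)}$. The function $x^{k-1}g(x^{-k-1})$ is bounded near zero and is $O(x^{-2}\log x)$ at infinity. So (3) gives

$$J_m(n/m^2)\le C\nu^{k-1}(1+m/\nu)^{-3/2}.\tag{6}$$

Summing over $m$ yields $\Phi(n)\le C\nu^k=Cn^\beta$.

For the lower bound, choose $\varepsilon>0$ so small that $a=A(n,m)\asymp n/m^2$ whenever $m\le\varepsilon n$. For these $m$, Lemma 7 shows that $N=N_m(T_n)$ satisfies $\mathbb EN^2\le C(a^2+a)$.

- If $a\ge1$, the Paley–Zygmund inequality gives $P(N\ge a/2)\ge c$.
- If $a<1$, then $P(N\ge1)\ge a^2/\mathbb EN^2\ge ca$, and $J_m(a)=aJ_m(1)$.

In both cases $\mathbb EJ_m(N)\ge cJ_m(a)$. By (3), the terms of $\Phi(n)$ with $m>\varepsilon n$ total $O(\log n)$. Thus $R_T(n)\ge c\Phi(n)-C\log n$.

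Finally, Appendix D.2 gives a fixed $\delta>0$ such that $R(n)\ge\frac14\min_{\delta n\le r\le n}R_T(r)$ for large $n$. Since $\Phi(\delta n)\ge\delta\Phi(n)$, the lower bound follows. ∎

## 4 The Hilberg Exponent

When $W$ has finite mean, we normalize it so that $\mathbb EW=1$. Let $\mathcal I(\lambda)$ be the mutual information between $W$ and a variable that, given $W$, is Poisson with mean $\lambda W$.

**Theorem 2.** *Let the rule be weighted, with $W$ non-constant and $\mathbb EW=1$. Then*

$$C_W=\frac{\big((k-1)!/\mu\big)^{\beta}}{(k+1)\,(k-1)!}\int_0^\infty\mathcal I(\lambda)\,\lambda^{-1-\beta}\,d\lambda$$

*is positive and finite. In either variant, as $n\to\infty$,*

$$\begin{aligned}
H(X_1^n)-hn&\sim C_W\,n^{k/(k+1)},\\
H(X_{n+1}\mid X_1^n)-h&\sim\beta C_W\,n^{-1/(k+1)},\\
I(X_1^n;X_{n+1}^{2n})&\sim(2-2^\beta)\,C_W\,n^{k/(k+1)}.
\end{aligned}$$

*In the shared variant, also $H(T_n)-hn\sim C_W\,n^{k/(k+1)}$.*

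*Proof.* The conditional mean of the Poisson variable depends on $W$, so $0<\mathcal I(\lambda)\le g(\lambda)$. This gives $0<C_W<\infty$.

*Step 1: one chunk size.* We claim that

$$J_m(r)/Z_m\to\mathcal I(\lambda)\qquad\text{when }m\to\infty\text{ and }r/Z_m\to\lambda\in(0,\infty).\tag{7}$$

By (2), we may take $r$ to be an integer. Let $\mathbf W$ be the vector of weights at size $m$. Given $\mathbf W$, let $\tilde r$ be Poisson with mean $\lambda\sum_{\mathbf c}W_{\mathbf c}$, independently of the samples. Let $\mathbf K$ and $\tilde{\mathbf K}$ be the count vectors of the first $r$ and the first $\tilde r$ samples.

Then $J_m(r)=I(\mathbf W;\mathbf K)$. The pairs $(W_{\mathbf c},\tilde K_{\mathbf c})$ are i.i.d., so $I(\mathbf W;\tilde{\mathbf K})=Z_m\mathcal I(\lambda)$. The $L^1$ law of large numbers gives $\mathbb E|\tilde r-r|=o(Z_m)$. The entries of $\mathbf K-\tilde{\mathbf K}$ share a sign, and therefore

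$$|J_m(r)-Z_m\mathcal I(\lambda)|\le H(\mathbf K-\tilde{\mathbf K})\le\log2+Z_m\,g\big(\mathbb E|\tilde r-r|/Z_m\big)=o(Z_m).$$

*Step 2: concentration.* Fix $x>0$ and put $m=\lceil x\nu\rceil$, so that $m\to\infty$ and $m=o(\sqrt n)$. Since $\mathbb EW<\infty$, the ratio of the largest weight to the sum of the weights tends to zero in probability. Hence $\kappa_j=\mathbb E\sum_{\mathbf c}q_j(\mathbf c)^2\to0$. Lemma 7 and (1) now give

$$\max_{r\le n}\mathbb E|N_m(T_r)-a_mr|=o(a_mn).$$

Apply (13) with $M=\lfloor\varepsilon n\rfloor$, and let $n\to\infty$ and then $\varepsilon\to0$. It follows that $N_m/(a_mn)\to1$ in $L^1$ for the excerpt as well as for the tree.

By (2), $|J_m(u)-J_m(v)|\le J_m(v)\,|u/v-1|$. Thus $\mathbb EJ_m(N_m)\sim J_m(a_mn)$. Combining this with (1) and (7),

$$\nu^{-(k-1)}\,\mathbb EJ_m(N_m)\to\frac{x^{k-1}}{(k-1)!}\,\mathcal I\!\left(\frac{(k-1)!}{\mu x^{k+1}}\right).$$

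*Step 3: summation.* Integrating the left side over $x$ gives $R(n)/n^\beta$, or $R_T(n)/n^\beta$ for the tree. In the latter we discard the root term, which is $O(\log n)$. Jensen's inequality and (6) bound the integrand by $C(1+x)^{-3/2}$. By dominated convergence and the substitution $\lambda=(k-1)!/(\mu x^{k+1})$, both ratios tend to $C_W$.

Since $\gamma<\beta$, equations (4) and (5) give the two entropy asymptotics. The increments of $H_{\rm sub}$ are nonincreasing by stationarity, so the monotone density theorem gives the conditional entropy. The mutual information equals $2H_{\rm sub}(n)-H_{\rm sub}(2n)$. ∎

The change in entropy rate can be arbitrarily small. If $W\in[w_0,w_1]$, then $0\le\log Z_m-s_m\le\log(w_1/w_0)$. A tree of size $n$ has fewer than $n$ active chunks, so $\sum_ma_m\le1$. The shared variant therefore has an entropy rate within $\log(w_1/w_0)$ of the original one.

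The theorem also constrains any text that reveals its chunking. Suppose that a word process $V$ is jointly stationary with $X$, and that $H(X_1^n\mid V_1^n)=o(n^\beta)$. Then

$$I(V_1^n;V_{n+1}^{2n})\ge I(X_1^n;X_{n+1}^{2n})-2H(X_1^n\mid V_1^n)\sim(2-2^\beta)C_Wn^\beta.$$

## 5 Heavy-Tailed and Frozen Rules

We call $W$ *Pareto-type of index $\alpha$* if $W\ge1$ and $P(W>x)\asymp x^{-\alpha}$ for $x\ge1$.

**Theorem 3.** *The following hold in either variant, for large $n$.*

*(a) For every weighted rule with non-constant $W$,*

$$c\,n^{1/2}\le H_{\rm sub}(n)\le C\,n^{k/(k+1)}.$$

*(b) If $W$ is Pareto-type of index $\alpha\in(0,1)$, then*

$$H_{\rm sub}(n)\asymp\begin{cases}n^{\alpha k/(k-1+2\alpha)},&1/2<\alpha<1,\\ n^{1/2}\log^2n,&\alpha=1/2,\\ n^{1/2}\log n,&0<\alpha<1/2.\end{cases}$$

*(c) For the frozen rule, $H_{\rm sub}(n)\asymp n^{1/2}\log n$.*

*In the shared variant with $k\le26$, the same estimates hold for $H(T_n)-hn$.*

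Thus the original model is the only weighted rule whose stationary source has less than power-law subextensive entropy. At the other extreme, the shared frozen rule has $h=0$. Up to a logarithm, it realizes Hilberg's original proposal [4] that the whole entropy grows as $\sqrt n$.

*Proof.* By Theorem 1, it suffices to estimate $\Phi$. The statement about $T_n$ then follows from (4) and the bounds on $R_T$, because for $k\le26$ the error in (4) is $o(\sqrt n)$ by Appendix A and Lemma 6.

(a) The quantity $J_m(1)$ is the mean relative entropy of $q_m$ with respect to the uniform law. Choose $u<w$ such that $P(W\le u)$ and $P(W\ge w)$ are positive. With probability tending to one, a fixed positive fraction of the weights lies in each of these ranges.

If the average weight is at least $(u+w)/2$, the first group has $Z_mq_m(\mathbf c)\le2u/(u+w)<1$. Otherwise the second group has $Z_mq_m(\mathbf c)\ge2w/(u+w)>1$. Pinsker's inequality gives $J_m(1)\ge c$ for large $m$. Summing over $m\le\sqrt n$ gives $\Phi(n)\ge c\sqrt n$.

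(b) Appendix E shows that, for $r\ge1$ and $\rho=r^\alpha/Z_m$,

$$J_m(r)\le CZ_m\,g(\rho),\qquad\text{and}\qquad J_m(r)\asymp r^\alpha\log(1/\rho)\quad\text{if }\rho\le c.\tag{8}$$

Put $m_*=n^{\alpha/(k-1+2\alpha)}$, which is smaller than $\sqrt n$ by a power of $n$. For $r=n/m^2$ we have $\rho\asymp(m_*/m)^{k-1+2\alpha}$.

Fix a large constant $C_0$. Sizes $m\le C_0m_*$ contribute $O(m_*^k)$ to $\Phi(n)$, by (8). Sizes $m>\sqrt n$ contribute $O(\sqrt n\log n)$, by (3). The remaining sizes contribute

$$\asymp\ n^\alpha\sum_{C_0m_*<m\le\sqrt n}m^{-2\alpha}\log(m/m_*).$$

For $\alpha>1/2$ this has order $n^\alpha m_*^{1-2\alpha}=m_*^k$. For $\alpha=1/2$ it has order $\sqrt n\log^2n$, and for $\alpha<1/2$ it has order $\sqrt n\log n$. In each case it absorbs the other two contributions.

(c) Here $J_m(r)=\min(r,1)\log Z_m$, so $\Phi(n)\asymp\sqrt n\log n$. ∎

## 6 Typicality

In the shared variant, the weights of small chunks are fixed for the whole text, so the information rate need not concentrate. Renewal averages over these weights. It leaves the power laws intact, because an excerpt of length $n$ typically sees renewals only at sizes $m=O(\log n)$.

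**Theorem 4.** *For every unbiased rule, the renewed source is ergodic, and almost surely*

$$-\tfrac1n\log P(X_1^n)\to h.$$

*For weighted rules, $h>0$.*

*Proof.* Ergodicity is proved in Appendix F, and $H(X_1)<\infty$ by (5). The Shannon–McMillan–Breiman theorem holds for stationary ergodic processes on countable alphabets with finite one-symbol entropy [18], and it gives the limit. Appendix D.3 gives $h\ge a_2s_2$, which is positive for weighted rules. ∎

## 7 Discussion

The disagreement between composition trees and Hilberg's law is not inherent in recursive chunking. Take any non-constant i.i.d. weights of finite mean, renewed as above. The resulting model keeps the expected chunk counts of the original. It has a positive entropy rate and typicality, and it obeys Hilberg's law with exponent $k/(k+1)$.

For such weights, the model links two quantities that can be measured separately: the branching factor $k$, and the exponent $1/(k+1)$ with which the conditional entropy decays. For the TinyStories corpus, the fitted branching factor is $k=2$ [2] and the measured decay exponent is $0.325$ [19]. The value $k=4$ gives $\beta=0.8$, close to the compression-based estimate discussed in [5].

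These agreements do not test the mechanism. Other estimates from language models give decay exponents between $0.61$ and $0.96$ [20], outside the range allowed by Theorem 3(a). Also, the relevant chunk size $n^{1/(k+1)}$ is small in short texts, so the asymptotics may set in slowly. A direct test would ask whether chunks of equal size repeat the same composition more often than uniform splitting predicts.

# Appendices

## A The Characteristic Equation

Let $\psi(\zeta)=\prod_{j=1}^{k-1}(\zeta+j)-k!$. This is the characteristic polynomial of [3] with $\zeta=-s$. It has the simple root $\zeta=1$. Let $\sigma$ be the maximum of zero and the real parts of the other roots.

It is known that $\sigma<1/2$ for $k\le26$ [17]. The next lemma ensures that the oscillating terms of [3] are smaller than the Hilberg term for every $k$.

**Lemma 5.** *For every $k\ge2$, $\sigma<k/(k+1)$.*

*Proof.* Suppose that $\zeta=1-\delta+iu\ne1$ is a root with $\delta\le1/(k+1)$. Since $\psi$ increases on the positive axis, $u\neq0$, and we may assume $u>0$. Put $\theta_j=\arctan(u/(j-\delta))$ for $2\le j\le k$, and $\eta=\sum_{j=2}^k1/(j-1)$.

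Taking arguments and moduli in $\prod_{j=2}^k(j-\delta+iu)=k!$ gives

$$\sum_j\theta_j\ge2\pi,\qquad\prod_j(1-\delta/j)=\prod_j\cos\theta_j.$$

In particular $\delta>0$, and the left product is at least $e^{-\delta\eta}$. Using $\cos\theta\le e^{-\theta^2/2}$ and the Cauchy–Schwarz inequality, we get $\delta\eta\ge2\pi^2/(k-1)$. Hence $\eta>2\pi^2>19$.

Also $u\eta\ge\sum_j\theta_j\ge2\pi$. Keeping only the factor $\cos\theta_2$ gives

$$2\delta\eta\ge\log(1+u^2/4)\ge\log(1+\pi^2/\eta^2)\ge\eta^{-2}.$$

Thus $k+1\le2\eta^3$. This contradicts $k\ge e^{\eta-1}$, since $\eta>19$. ∎

Outside Lemma 6, $\gamma$ denotes a fixed number with $\max(\sigma,1/2)<\gamma<\beta$.

## B Growth Rates of Chunks

Under uniform splitting, a given child of a size-$n$ chunk has size $j$ with probability

$$p_n(j)=\frac1{Z_n}\binom{n-j+k-2}{k-2}=\int_0^1\binom njx^j(1-x)^{n-j}f(x)\,dx,\qquad f(x)=(k-1)(1-x)^{k-2}.$$

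We have $p_n(j)\le(k-1)/n$, and $np_n(j)-f(j/n)\to0$ uniformly in $j$.

**Lemma 6.** *Let $\sigma<\gamma<1$ and $|t_n|\le\tau n^\gamma$. Let $F(0)=F(1)=0$ and*

$$F(n)=t_n+k\sum_{j<n}p_n(j)F(j)\qquad(n\ge2).$$

*Then $|F(n)-\ell n|\le C\tau n^\gamma$ for all $n$, where $C$ depends only on $k$ and $\gamma$, and*

$$\ell=\frac1\mu\sum_{n\ge2}\frac{t_n-kF(n)/Z_n}{n(n-1)}.\tag{9}$$

*Proof.* Take $\tau=1$.

*A linear bound.* A uniform composition of $n\ge2$ satisfies $\mathbb E\sum_ic_i^\gamma\ge(1+c)n^\gamma$. Indeed, strict subadditivity gives a ratio above one for each $n$ and in the limit. Hence $G(n)=n-n^\gamma\ge0$ satisfies $G(n)-k\sum_{j<n}p_n(j)G(j)\ge cn^\gamma$. Induction gives $|F(n)|\le G(n)/c\le Cn$.

*The error term.* We use the operator factorization of [16]. Put $Q(n)=k\sum_{j\le n}p_n(j)F(j)$. Then $F(n)-Q(n)=t_n-kF(n)/Z_n=O(n^\gamma)$.

Since $p_{n+1}(j)\ge\frac{n+1}{n+k}p_n(j)$, the laws $p_n$ and $p_{n+1}$ differ by $O(1/n)$ in total variation. So $Q(n+1)-Q(n)=O(1)$. Define $y_{n+k-1}=Q(n)$ and $y_0=\dots=y_{k-2}=0$. Then $F(n)-y_n=O(n^\gamma)$.

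The generating functions satisfy $(1-z)^{k-1}y^{(k-1)}(z)=k!\,F(z)$. Let $\Delta=(1-z)\frac d{dz}-1$, which acts on coefficients by $(\Delta y)_n=(n+1)(y_{n+1}-y_n)$. The equation becomes

$$\psi(\Delta)\,y=k!\,(F-y).$$

We remove the linear factors of $\psi$ one at a time, leaving $\Delta-1$ for last. All intermediate sequences start at zero, because $y_0=\dots=y_{k-1}=0$. The equation $(\Delta-\zeta)u=x$ reads

$$u_{n+1}=\Big(1+\frac\zeta{n+1}\Big)u_n+\frac{x_n}{n+1}.$$

We have $\prod_{i<l\le n}|1+\zeta/l|\le C(n/i)^{\operatorname{Re}\zeta}$. So $x_n=O(n^\gamma)$ implies $u_n=O(n^\gamma)$ whenever $\operatorname{Re}\zeta<\gamma$.

For the last factor, $\zeta=1$, the increments of $y_n/(n+1)$ are $O(n^{\gamma-2})$. Thus $y_n=\ell n+O(n^\gamma)$ for some bounded $\ell$, and the same holds for $F$.

*The slope.* Put $\omega_n=1/(n(n-1))$. The integral formula for $p_n(j)$ and the negative binomial series give $k\sum_{n\ge j}\omega_np_n(j)=\omega_j\,k\int_0^1xf(x)\,dx=\omega_j$. Therefore

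$$\sum_{n=2}^L\omega_n\big(F(n)-Q(n)\big)=k\sum_{n>L}\omega_n\sum_{j\le L}p_n(j)F(j).$$

The right side is a Riemann sum whose $n$th term is $O(L^2/n^3)$. It converges to $\ell\,k\int_0^1xf(x)\log(1/x)\,dx=\ell\mu$. ∎

To obtain (1), apply the lemma to $F(n)=A(n,m)\mathbf 1_{n>m}$. Here $t_n=kp_n(m)\mathbf 1_{n>m}$, so we may take $\tau=k^2m^{-1-\gamma}$. With $a_m$ denoting the slope, this gives

$$|A(n,m)\mathbf 1_{n>m}-a_mn|\le Cn^\gamma m^{-1-\gamma}\qquad(n\ge0).\tag{10}$$

Setting $n=m$ gives $a_m\le C/m^2$, and hence $A(n,m)\le Cn/m^2$ for $n>m$. Next apply (9) to $F(n)=A(n,m)$, for which $t_n=\mathbf 1_{n=m}$:

$$\mu a_m=\frac1{m(m-1)}-\sum_{n\ge m}\frac{kA(n,m)}{Z_n\,n(n-1)}=m^{-2}+O(m^{-3}).$$

Counting chunks according to the size of their parent gives $A(n,m)=\sum_{j>m}A(n,j)\,kp_j(m)$ for $n>m$. Thus $a_m\ge a_jkp_j(m)$, which is positive for large $j$.

## C Fluctuations of the Number of Chunks

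For weighted rules, let $\kappa_j=\mathbb E\sum_{\mathbf c}q_j(\mathbf c)^2$. For other unbiased rules, let $\kappa_j=1$.

**Lemma 7.** *For every unbiased rule, in either variant, and for $2\le m<n$,*

$$\operatorname{Var}N_m(T_n)\le C\left(\frac n{m^2}+\frac{n^{2\gamma}}{m^{2+2\gamma}}+\frac{n^2}{m^4}\sup_{j>m}\kappa_j\right).$$

*Proof.* If $m\ge n/2$, then $N_m\le2$ and (1) suffices. Assume $m<n/2$.

*An orthogonal decomposition.* For a composition $\mathbf c$ of $j>m$, put $\phi_j(\mathbf c)=\sum_{i:c_i<j}A(c_i,m)$. Under the uniform law, its mean is $A(j,m)$. Call its variance $v_j$. Telescoping down the tree gives

$$N_m-A(n,m)=\sum_{j=m+1}^n\ \sum_{u\text{ active of size }j}\big(\phi_j(\mathbf c_u)-A(j,m)\big).\tag{11}$$

The $j$th inner sum has mean zero given all splits of larger chunks. So the inner sums are orthogonal.

Two terms of the same inner sum have conditional covariance at most $\kappa_jv_j$. For $\kappa_j=1$ this is the Cauchy–Schwarz inequality. For a weighted rule, two samples from the same $q_j$ coincide with probability $\kappa_j$. Otherwise they form a uniform pair of distinct compositions, whose covariance is nonpositive. Samples from different copies of $q_j$ are independent.

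With $\Pi_j=\mathbb E[N_j(N_j-1)]$, we conclude that

$$\operatorname{Var}N_m\le\sum_{j>m}\big(A(n,j)+\kappa_j\Pi_j\big)v_j.$$

*A bound on $v_j$.* Let $K$ be the number of parts equal to $m$, and put $e_j=m^{-2}(j/m)^{2\gamma}$. If no part equals $j$, then (10) and size conservation give $\phi_j-a_mj=K+O(\sqrt{e_j})$. The other $k$ compositions contribute $ka_m^2j^2/Z_j\le Ce_j$ to $\mathbb E(\phi_j-a_mj)^2$.

We have $\mathbb EK=kp_j(m)\le C/m$. Also $\mathbb E[K(K-1)]$ is $O(j^{-2})$ for $k\ge3$, and equals $2\cdot\mathbf 1_{j=2m}/(j+1)$ for $k=2$. Therefore

$$v_j\le kp_j(m)+Ce_j+\frac Cm\mathbf 1_{j=2m}.$$

Using (1) and $\gamma>1/2$, we obtain $\sum_jA(n,j)v_j\le A(n,m)+Ce_n$. Moreover $\Pi_j=0$ for $j>n/2$. If $n$ is even, then $\Pi_{n/2}\le A(n,n/2)\le C/n$, so that term contributes $O(e_n)$. Thus

$$\operatorname{Var}N_m\le A(n,m)+Ce_n+\sum_{m<j<n/2}\kappa_j\Pi_jv_j.\tag{12}$$

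*Closing the estimate.* The sums $\sum_{j>m}(m/j)^4v_j$ are bounded uniformly in $m$. Their upper limit as $m\to\infty$ is at most

$$k\int_0^1x^3f(x)\,dx=\frac6{(k+1)(k+2)}\le\frac12.$$

Choose $m_0$ so that they are at most $3/4$ for $m\ge m_0$, and put $D=\max_{m<n/2}\Pi_mm^4/n^2$. Since $\Pi_m=\operatorname{Var}N_m+A(n,m)^2-A(n,m)$, inequality (12) gives $\Pi_mm^4/n^2\le C+3D/4$ for $m\ge m_0$. For $m<m_0$ we use $\Pi_m\le n^2$. Hence $D\le\max(m_0^4,4C)$. Substituting this into (12) proves the lemma. ∎

## D Excerpts

### D.1 Existence of the source

Let $\mathcal F_M$ be generated by the position of $\Lambda$ and all splits of chunks larger than $M$. It determines the $M$-blocks. Given $\mathcal F_M$, the subtree of each $M$-block of size $r$ has the law of $T_r$, in either variant.

For $L>M$, the mean number of $M$-blocks of size $r$ in $T_L$ is $\sum_{j>M}A(L,j)kp_j(r)$. After division by $L$, this converges as $L\to\infty$, by (1) and dominated convergence. The mean number of all $M$-blocks is at most $k\sum_{j>M}A(L,j)\le CL/M$. Units outside the $M$-blocks lie in leaves larger than $M$, and their mean number is $\sum_{j>M}A(L,j)\,jk/Z_j\le CL/M$.

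Consequently, except with probability $O(n/M)$, the excerpt lies in one $M$-block and avoids its first unit. On this event, the labels are determined by the subtree of that block and the position within it. The law of the labels restricted to this event therefore converges as $L\to\infty$.

Since $M$ is arbitrary, the full law converges in total variation. Shifting a uniform position changes its law by $O(1/L)$, so the limits are consistent and stationary. Below, we let $L\to\infty$ with $n$ fixed.

### D.2 Counting in an excerpt

Let $2\le M\le n/2$. On average, $\Lambda$ contains at most $Cn/M$ of the $M$-blocks, and these leave at most $2M+Cn/M$ of its units uncovered.

Let $G$ count either the active chunks of a given size or the active chunks with a given subtree. Let $a=\lim_r\mathbb EG(T_r)/r$. Since $\mathbb EG(\Lambda)\le an$, we have $\mathbb E|G(\Lambda)-an|\le2\,\mathbb E(an-G(\Lambda))_+$. Bounding $G(\Lambda)$ below by the sum over the contained blocks, and conditioning on $\mathcal F_M$, gives

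$$\mathbb E|G(\Lambda)-an|\le Ca\Big(M+\frac nM\Big)+\frac{Cn}M\max_{r\le M}\mathbb E|G(T_r)-ar|.\tag{13}$$

Now take $M=\lfloor n/4\rfloor$. The contained blocks cover at least $n/2-C$ units on average. Those smaller than $\delta n$ cover at most $C\delta n$ on average. So for a small fixed $\delta$ and large $n$, the excerpt contains an $M$-block of size at least $\delta n$ with probability at least $1/4$. Conditioning on $\mathcal F_M$ and using the monotonicity of $J_m$ gives

$$R(n)\ge\tfrac14\min_{\delta n\le r\le n}R_T(r).$$

### D.3 Entropy of an excerpt

Let $Y_m$ list, from left to right, the compositions of the active size-$m$ chunks contained in $\Lambda$. Let $B$ record:

1. the positions and sizes of the maximal active chunks contained in $\Lambda$;
2. the positions and compositions of the active chunks that begin in $\Lambda$ but extend beyond it;
3. for each consecutive pair of chunks in item 1, the number $\min(n+1,\lceil\log_2r\rceil)$, where $r$ is the size of their lowest common ancestor.

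Consider a child of a size-$j$ chunk. At most $\min(2j,n)$ positions of $\Lambda$ contain the child but not the parent. So item 1 has on average at most $C\sum_jj^{-2}\min(j,n)=O(\log n)$ entries. Each entry of items 1 and 3 can be encoded in $O(\log n)$ nats. Item 2 has mean code length at most $C\sum_jj^{-2}\min(j,n)\log(nj)$. Hence $H(B)=O(\log^2n)$.

Call a region that shares one copy of $q_m$ an *$m$-domain*. It is the whole tree in the shared variant, and a $2^m$-block in the renewed variant. The conditional law of $Y_m$ given $\mathcal F_m$ depends only on the list of nonzero counts $N_m(D\cap\Lambda)$, where $D$ runs over the $m$-domains.

This list is determined by $B$ and $(Y_j)_{j>m}$. Indeed, these data locate the size-$m$ chunks. Two such chunks share a $2^m$-block exactly when their lowest common ancestor has size at most $2^m$, and these data also decide that. Put

$$S=\sum_mH(Y_m\mid\mathcal F_m)=\sum_ms_m\,\mathbb EN_m(\Lambda)+\sum_m\mathbb E\sum_DJ_m\big(N_m(D\cap\Lambda)\big).$$

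The labels determine $Y=(Y_m)$, and $(B,Y)$ determines the labels. The chain rule therefore gives

$$S\le H(Y)\le H(\text{labels})\le S+H(B).$$

These bounds pass to the limit $L\to\infty$. For the lower bound, $Y$ takes finitely many values. For the upper bound, entropy is lower semicontinuous.

The first sum in $S$ tends to

$$\sum_ma_ms_m(n-m+1)_+=n\sum_ma_ms_m+O(\log^2n).$$

In the shared variant, the second sum tends to $R(n)$. This proves (5) for that variant.

For the renewed variant, put $d_m=\lim_LL^{-1}\,\mathbb E\sum_DJ_m(N_m(D))$. The limit exists by D.1. Each domain contributes $O(m^k)$ by (3), so $0\le d_m\le Cm^k2^{-m}$. Let $m_1=\lceil2\log_2n\rceil$.

For $m\le m_1$, replace $\sum_DJ_m(N_m(D\cap\Lambda))$ by the sum of $J_m(N_m(D))$ over the domains that begin in $\Lambda$. This changes at most two terms, and the new sum has limiting mean $nd_m$. The total error is $O(m_1^{k+1})$. By (3), the terms of $R(n)$ with $m\le m_1$ also total $O(\log^{k+1}n)$.

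For $m>m_1$, note that $\Lambda$ lies in a single $2^{m_1}$-block except with probability $O(1/n)$. When it does, there is one domain for every such $m$, and the terms agree with those of $R(n)$. When it does not, both sums are $O(n\log n)$ by (3). Finally, $n\sum_{m>m_1}d_m=O(1)$.

This proves (5) with $h=\sum_m(a_ms_m+d_m)$. In both variants $R(n)\le C\Phi(n)=o(n)$, so the coefficient $h$ is indeed the entropy rate.

## E Information about Heavy-Tailed Weights

We prove (8). By (2), it suffices to treat integers $r\ge1$. Write $Z=Z_m$. Fix one composition, with weight $W$ and sample count $K$. Let $W^*$ be the largest of the other $Z-1$ weights.

*Upper bound.* The tail assumption gives $\mathbb E\log(1+tW)\le C\log(1+t^\alpha)$ for all $t>0$. It also gives

$$\mathbb E\,(W^*)^{-\alpha}\le\int_0^1(1-cy)^{Z-1}dy\le C/Z.$$

Applying Jensen's inequality twice,

$$\mathbb E\log(1+K)\le\mathbb E\log(1+rW/W^*)\le C\log(1+\rho).\tag{14}$$

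Let $b$ be the number of binary digits of $K$, with $b=0$ for $K=0$. Then $b\le C\log(1+K)$, so $H(K)\le g(\mathbb Eb)+\mathbb Eb\log2\le Cg(\rho)$. Hence $J_m(r)\le ZH(K)\le CZg(\rho)$.

*Lower bound.* The weights are independent, so $J_m(r)=I(\mathbf W;\mathbf K)\ge Z\,I(W;K)$. For $\rho\le1$, the event $E=\{W>Z^{1/\alpha}/r\}$ has probability at least $c\rho$.

Truncate the other weights at a large multiple of $Z^{1/\alpha}$ and apply Markov's inequality. This shows that their sum is at most $CZ^{1/\alpha}$ with probability at least $1/2$. On that event and $E$, the chosen composition has probability at least $1/(1+Cr)$. Thus $P(K>0\mid E)\ge c$.

On the other hand, $P(K>0)\le C\rho$ by (14). Keeping only the contribution of $E$ to $I(\mathbf 1_E;\mathbf 1_{K>0})$ gives

$$I(W;K)\ge P(E)\Big(P(K>0\mid E)\log\frac1{P(K>0)}-\log2\Big)\ge c\rho\log(1/\rho)$$

for all sufficiently small $\rho$. ∎

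## F Ergodicity of the Renewed Source

*Chunks of a fixed size.* Fix $m$. In (11), different $j$-domains are conditionally independent. Hence

$$\operatorname{Var}N_m(T_n)\le\sum_{j>m}v_j\,\mathbb E\sum_DN_j(D)^2,\qquad v_j\le Cj^{2\gamma}.$$

For $j\le j_0$, the inner sum is at most $2^{j_0}n$. For $j_0<j<n$, its mean is at most $\mathbb EN_j^2\le C(n/j^2+n^2/j^4)$, by Lemma 7. For $j=n$ it equals one. The variance is therefore at most

$$C_{j_0}n+Cn^{2\gamma}+Cn^2j_0^{2\gamma-3}.$$

Letting $n\to\infty$ and then $j_0\to\infty$ shows that $N_m(T_n)/n\to a_m$ in $L^2$.

*Subtrees of a fixed shape.* Let $t$ be a possible value of $T_m$, and put $\pi_t=P(T_m=t)$. Let $N_t$ count the active chunks whose subtree is $t$. Given all splits above size $m$, the mean of $N_t$ is $\pi_tN_m$. Different $2^m$-blocks contribute independently, so the conditional variance is at most $2^mn$.

Thus $N_t(T_n)/n\to a_m\pi_t$ in $L^1$. By (13) with $M=\lfloor\sqrt n\rfloor$, the same holds for $N_t(\Lambda)/n$.

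*Words.* Fix a word $w$ of $l$ labels. Say that an active chunk *covers* an occurrence of $w$ if the occurrence lies in the chunk and avoids its first unit. Such an occurrence is determined by the subtree of that chunk. Let $b_t$ count the occurrences in $t$ that are covered by its root and by no smaller chunk.

The finite sum $\sum_tb_tN_t(\Lambda)$, over trees $t$ of size at most $M$, counts each occurrence in $\Lambda$ at most once. It can miss only occurrences that are within $M$ units of an end of $\Lambda$, or that are not covered by an $M$-block. By D.1, it misses at most $2M+Cnl/M$ occurrences on average.

The limiting frequency of $w$, which exists by Birkhoff's theorem, is therefore within $Cl/M$ of a constant in $L^1$. As $M$ is arbitrary, this frequency is almost surely constant. This holds for every word, so $X$ is ergodic. ∎
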